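# Detectability of Diagonal Anisotropy from a Single Masked Realisation of a Spherical Random Field

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spherical data are often available only once and only outside a mask. This paper determines when isotropy of a Gaussian field can then be tested against diagonal anisotropy, with the spectrum, the preferred axis and the modulation function all unknown. We construct one test, based on statistics with an exact null distribution, that detects every anisotropy carried by great circles meeting the observation window. It works for every open window and every spectrum, and it recovers the axis. For the remaining alternatives we prove a sharp dichotomy: either they can be detected without error, or the observed field is equivalent in law to an isotropic one. For a cap or the complement of a band, and an arbitrary spectrum, the threshold is a critical radius given by Krein's exponential type. For an arbitrary window and a non-increasing spectrum, the threshold is the convergence of $\sum\ell^{-2}|\log C_\ell|$, and a single test detects everything that is detectable. In particular, for Matérn-type spectra a Galactic cut hides arbitrarily strong anisotropies from every procedure, including those based on inpainting.

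## 1 Introduction

Random fields on the sphere are a basic model in cosmology and the geosciences, and most methods for them assume isotropy (Marinucci and Peccati 2011). For the cosmic microwave background (CMB), reports of a preferred axis (Land and Magueijo 2005) have made it important to check this assumption. The check must be based on one sky, part of which is masked.

Durastanti et al. (2026) classified anisotropic spherical fields. Khan and Olenko (2026) considered the diagonal class, with uncorrelated harmonic coefficients of variances $C_\ell\,g(m/\ell)$, and constructed consistent score and CUSUM tests of the hypothesis that $g$ is constant. Their theory requires the entire sphere and a known axis. On Planck data their conclusions changed from one map to another, which they tentatively connected with the reconstruction of the masked regions.

This raises the question of what the unmasked data alone can decide. There are two difficulties. A mask mixes multipoles, so the infinitely many nuisance parameters $C_\ell$ no longer cancel. Moreover, the anisotropy may leave too weak a trace in the observed region to be found by any method.

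This paper gives necessary and sufficient conditions for detectability, together with tests that attain them. The first condition is geometric and concerns the great circles that meet the window. The second is spectral and concerns prediction of the field beyond the window. Theorems 1 and 2 impose no regularity on the spectrum, which may oscillate or decay arbitrarily fast.

## 2 Theoretical background

This section collects the notation and the known results used later. The letters $K$ and $c$ denote positive constants that may change from line to line.

Let $T$ be a centred real Gaussian random element of $L^2(\mathbb S^2)$, and write $T(\phi):=\langle T,\phi\rangle=\int T\overline\phi$. Let $\Pi_\ell$ be the projection onto the space $\mathcal H_\ell$ of spherical harmonics of degree $\ell$. Put $\lambda_\ell:=\ell+1/2$ and $\Lambda:=(1/4-\Delta)^{1/2}$, so that $\Lambda=\lambda_\ell$ on $\mathcal H_\ell$. The open cap with centre $\mathbf x$ and radius $r$ is $B(\mathbf x,r)$.

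A *spectrum* is a sequence $C_\ell>0$ such that $\mu_\ell:=(2\ell+1)C_\ell$ is summable. We also write $C$ for the operator $\sum C_\ell\Pi_\ell$, and put $\|\phi\|_C:=\|C^{1/2}\phi\|$. The isotropic laws are those with a covariance operator of this form.

Let $J_{\mathbf x}$ be the self-adjoint generator of rotations about $\mathbf x$. With $\mathbf x$ as the north pole,
$$J_{\mathbf x}Y_{\ell m}=mY_{\ell m},\qquad J_+Y_{\ell m}=(\lambda_\ell^2-\lambda_m^2)^{1/2}Y_{\ell,m+1},\qquad J_-=J_+^*.$$
If $\mathbf n$ has colatitude $\beta$ and longitude $\varphi_0$, then (Varshalovich et al. 1988)
$$J_{\mathbf n}=\cos\beta\,J_{\mathbf x}+\tfrac12\sin\beta\,(e^{-i\varphi_0}J_++e^{i\varphi_0}J_-).\tag{1}$$
A function has *order* $m$ if it lies in the closed span of $Y_{\ell m}$, $\ell\ge|m|$. For $m\ge0$ and an even function $E$, define
$$p_m(z):=\prod_{j=0}^{m-1}(z^2-\lambda_j^2),\qquad \phi_{E,m}:=\sum_{\ell\ge m}\sqrt{(2\ell+1)p_m(\lambda_\ell)}\,E(\lambda_\ell)Y_{\ell m}.$$

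Let $\mathcal E_t$ be the set of Fourier transforms of smooth even functions supported in $[-t,t]$. By the Paley–Wiener theorem, these are the even entire functions that are $O((1+|z|)^{-N}e^{t|\operatorname{Im}z|})$ for every $N$. The next lemma is a standard spherical version of that theorem (cf. Ólafsson and Schlichtkrull 2008).

**Lemma 1.** *(i) If $E$ is the Fourier transform of an even integrable function supported in $[-t,t]$, and $\phi_{E,m}\in L^2$, then $\phi_{E,m}$ is supported in $\overline{B(\mathbf x,t)}$.*

*(ii) If $t<\pi/2$ and $\phi\in C_c^\infty(B(\mathbf x,t))$, then the component of $\phi$ of order $m\ge0$ is $\phi_{E,m}$ for some $E\in\mathcal E_t$.*

*Proof.* We have $\phi_{E,m}=\sqrt{4\pi}\,J_+^mE(\Lambda)\delta_{\mathbf x}$. The operator $J_+$ is differential, and $\cos(s\Lambda)$ enlarges supports by at most $|s|$ (Cheeger et al. 1982). This gives (i).

For (ii), let $\mathsf P$ be the Ferrers function and put
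$$E(z):=\frac{(-1)^m}{\sqrt{4\pi}}\int\phi\,\mathsf P^{-m}_{z-1/2}(\cos\theta)e^{-im\varphi}.$$
Then $\langle\phi,Y_{\ell m}\rangle=\sqrt{(2\ell+1)p_m(\lambda_\ell)}E(\lambda_\ell)$. The Mehler–Dirichlet formula (DLMF, 14.12.1) represents $\mathsf P^{-m}_{z-1/2}(\cos\theta)$ as an integral of $\cos(zs)$, $0\le s\le\theta$, against a positive weight. Hence $E$ is even, entire and $O(e^{t|\operatorname{Im}z|})$. Replacing $\phi$ by $\Lambda^{2N}\phi$ multiplies $E$ by $z^{2N}$, which gives the decay. ∎

**Definition 1.** The *type* of a finite positive measure $\nu$ on $\mathbb R$ is the infimum of those $t$ for which the exponentials $e^{is\lambda}$, $|s|\le t$, are complete in $L^2(\nu)$. The type of
$$\nu_C:=\sum_{\ell\ge0}\mu_\ell(\delta_{\lambda_\ell}+\delta_{-\lambda_\ell})$$
is denoted by $\tau(C)$. Restricting the sum to even or to odd $\ell$ defines $\tau_+(C)$ and $\tau_-(C)$.

This notion comes from Krein's prediction theory (Dym and McKean 1976). We use three known results.

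**(F1)** (Poltoratski 2013, Theorem 4.) Let $\nu$ be supported on a separated sequence $\{y_j\}_{j\in\mathbb Z}$. Its type is $\pi\sup D_*(Y)$, where $Y$ runs over subsequences with $\sum_{y_j\in Y}(1+j^2)^{-1}\log\nu\{y_j\}>-\infty$. Here $D_*$ is the interior Beurling–Malliavin density. It equals $d$ when the counting function is $dy+O(1)$.

**(F2)** (Levinson; see Poltoratski 2013, Theorem 7.) A finite complex measure $\nu$ is zero if its Fourier transform vanishes on an interval and $\int_1^\infty y^{-2}\log|\nu|((y,\infty))\,dy=-\infty$.

**(F3)** (Feldman–Hájek; see Bogachev 1998.) Let two centred Gaussian processes be indexed linearly by a dense subspace of a separable Hilbert space. Suppose that their covariance forms are given by bounded, boundedly invertible operators with a Hilbert–Schmidt difference. Then their laws are equivalent.

## 3 Structured non-isotropic model under a mask

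Earlier work follows three main approaches. In cosmology, quadratic estimators handle masks by using a fiducial spectrum (Hanson and Lewis 2009). Nonparametric tests rely on replication in time (Sahoo et al. 2019) or on growing Euclidean domains (Azaïs et al. 2025; Baumhakel et al. 2026). Fixed-domain theory studies equivalence of Gaussian measures. It treats regular spectral densities (Stein 1999), geometric anisotropy of Matérn fields (Anderes 2010), and isotropic fields on the whole sphere (Arafat et al. 2018). To our knowledge, no criterion for testability of isotropy on a masked sphere was previously available.

We use the model of Khan and Olenko (2026) with an unknown axis $\mathbf n$. Let $g:[-1,1]\to(0,\infty)$ be even and continuous. Let $A$ act as $g(J_{\mathbf n}/\ell)$ on $\mathcal H_\ell$, and as $g(0)$ on $\mathcal H_0$. Denote by $P_{C,g,\mathbf n}$ the law with covariance operator $CA$. In coordinates with pole $\mathbf n$, its harmonic coefficients are uncorrelated with variances $C_\ell g(m/\ell)$. The hypothesis $H_0$ consists of all isotropic laws, and the alternatives are the laws with non-constant $g$.

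The field is observed on a *window*, that is, a non-empty open set $\Omega\subset\mathbb S^2$. Put
$$s_\Omega:=\sup_{\mathbf x\in\Omega}\|\mathbf x\times\mathbf n\|.$$
If $\boldsymbol\xi$ runs over the unit normals of great circles meeting $\Omega$, then the values $|\boldsymbol\xi\cdot\mathbf n|$ are dense in $[0,s_\Omega]$.

**Definition 2.** An alternative is *visible* if $g$ is non-constant on $[0,s_\Omega]$, and *hidden* otherwise.

Visibility is analogous to the geometric control condition of Bardos et al. (1992).

**Definition 3.** A test is *error-free* against an alternative if it rejects with probability one under that alternative and with probability zero under every isotropic law. The alternative is *detectable* if such a test can be based on a compact subset of $\Omega$. It is *undetectable* if, on each compact subset of $\Omega$, the law of $T$ is equivalent to its law under some isotropic model.

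These two properties exclude each other. Rejection regions are allowed to be universally measurable.

**Theorem 1.** *For every window there is a test, depending only on the window, that is error-free against all visible alternatives, whatever $C$, $g$ and $\mathbf n$ are. Every visible alternative is detectable. Moreover, one rule, which does not use $C$, almost surely recovers $\pm\mathbf n$ and the restriction of $g/g(0)$ to $[0,s_\Omega]$ under every visible alternative.*

**Theorem 2.** *Let $C$ be any spectrum, and consider a hidden alternative.*

*(a) If $\Omega$ is a cap of radius $r$, the alternative is detectable for $r>\tau(C)$ and undetectable for $r\le\tau(C)$.*

*(b) If $\Omega$ is the union of two antipodal caps of radius $r$, the same holds with $\min(\tau_+(C),\tau_-(C))$ in place of $\tau(C)$.*

Thus the threshold does not depend on the shape or the strength of the hidden modulation.

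**Theorem 3.** *Let $\Omega$ be any window, and put $I(C):=\sum_{\ell\ge1}\ell^{-2}|\log C_\ell|$.*

*(a) If $I(C)<\infty$ and $g=\tilde g$ on $[0,s_\Omega]$, then $P_{C,g,\mathbf n}$ and $P_{C,\tilde g,\mathbf n}$ are equivalent on every compact subset of $\Omega$.*

*(b) Among alternatives with an eventually non-increasing spectrum, the detectable ones are exactly those that are visible or have $I(C)=\infty$. All others are undetectable. One test, depending only on $\Omega$, is error-free against all the detectable ones.*

## 4 Testing isotropy against diagonal anisotropy

This section proves the three theorems. It treats the visible alternatives first and then the hidden ones.

### 4.1 Local phase test

**Theoretical derivation of the test.** Fix a pole $\mathbf x$ and integers $m_0\ge0$ and $1\le k\le M:=\lfloor\sqrt L\rfloor$. For $m_0<m\le m_0+2M$, let $\phi_m\ne0$ be an $L^2$ function of order $m$. With $\operatorname{ph}z:=z/|z|$, define
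$$Z:=\frac1M\sum_{m=m_0+1}^{m_0+M}\operatorname{ph}\Big(T(\phi_{m+k})\overline{T(\phi_m)}\Big).\tag{2}$$
Under $H_0$, the $T(\phi_m)$ are independent proper complex Gaussian variables, so their phases are independent and uniform. Each summand contains a phase that is absent from the preceding summands. Hence the summands are also independent and uniform, and Hoeffding's inequality gives
$$\mathbb P_0(|Z|\ge t)\le4e^{-Mt^2/4}.\tag{3}$$
By the Borel–Cantelli lemma, any sequence of such statistics indexed by $L$ tends to zero almost surely under every isotropic law.

Phase differences and phase random walks are established CMB diagnostics (Coles et al. 2004; Stannard and Coles 2005), and they have also been used around a chosen point (Marcos-Caballero et al. 2017). What is needed here is a local choice of $\phi_m$ that has power for every spectrum. With $\operatorname{sinc}y:=\sin y/y$ and $L\ge9$, put
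$$E_L(z):=p_L(z)\operatorname{sinc}^{4L}(z/L^2).$$
Let $Z_{L,k}(\mathbf x)$ be the statistic (2) with $m_0=0$ and $\phi_m=\phi_{E_L,m}$. Since $E_L(\lambda)=O(\lambda^{-2L})$, these functions belong to $L^2$ for $m\le L$. By Lemma 1 they are supported in $\overline{B(\mathbf x,4/L)}$.

Choose a dense sequence $\{\mathbf x_i\}$ in $\Omega$. The test rejects when
$$\limsup_{L\to\infty}|Z_{L,k}(\mathbf x_i)|>0\quad\text{for some }i,k\ge1.\tag{4}$$
This event has probability zero under $H_0$.

**Consistency of the test.** For $u\in[0,1)$, and with the notation of (1), let
$$G_k(u):=\frac1{2\pi}\int_0^{2\pi}g\Big(u\cos\beta+\sqrt{1-u^2}\,\sin\beta\cos(\psi-\varphi_0)\Big)e^{-ik\psi}\,d\psi.$$
For every fixed $k\ge0$,
$$\langle AY_{\ell m},Y_{\ell,m+k}\rangle\to G_k(u)\qquad\text{as }\ell\to\infty,\ m/\ell\to u.\tag{5}$$
Also,
$$\sup_\ell|\langle AY_{\ell m},Y_{\ell m'}\rangle|\to0\qquad\text{as }|m-m'|\to\infty.\tag{6}$$
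Indeed, by (1), $J_{\mathbf n}/\ell$ is tridiagonal, with limiting entries $u\cos\beta$ and $\frac12\sqrt{1-u^2}\sin\beta\,e^{\mp i\varphi_0}$. This proves both statements for polynomial $g$. The general case follows by uniform approximation, because $\|J_{\mathbf n}/\ell\|\le1$ on $\mathcal H_\ell$.

Let $X,X'$ be independent standard proper complex Gaussian variables. For $|z|<1$ put
$$\kappa(z):=\mathbb E\operatorname{ph}\big(z|X|+\sqrt{1-|z|^2}\,X'\big).$$
This is the mean phase difference of a proper Gaussian pair with correlation $z$. Rotating $z$ rotates $\kappa(z)$ by the same angle. On $[0,1)$ the function $\kappa$ is real and strictly increasing from zero, since $t\mapsto\operatorname{Re}\operatorname{ph}(w+t)$ is strictly increasing for non-real $w$. Hence $\kappa$ is injective and $\kappa(0)=0$.

**Lemma 2.** *Fix $k\ge1$ and $u\in[0,1)$, take $m_0=\lfloor uL\rfloor$, and let $L\to\infty$ through a deterministic set. Define unit vectors by $v_m(\ell):=C_\ell^{1/2}\langle\phi_m,Y_{\ell m}\rangle/\|\phi_m\|_C$. Assume that*

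*(a) there are sets $N_L\subset[L,\infty)$ such that, uniformly in $m$, $\sum_{\ell\notin N_L}|v_m(\ell)|^2\to0$ and $\sup_{\ell\in N_L}|m/\ell-u|\to0$;*

*(b) $M^{-1}\sum_m\|v_{m+1}-v_m\|^2\to0$.*

*Then $Z\to\kappa(G_k(u)/G_0(u))$ almost surely under $P_{C,g,\mathbf n}$.*

*Proof.* Put $X_m:=T(\phi_m)/\|\phi_m\|_C$. The functions $C^{1/2}\phi_m/\|\phi_m\|_C$ and their conjugates are orthonormal. Therefore the covariance matrix of the real vector $\sqrt2(\operatorname{Re}X_m,\operatorname{Im}X_m)_m$ has all eigenvalues in $[\min g,\max g]$.

By (a) and (5), uniformly in $m$,
$$\mathbb E|X_m|^2=G_0(u)+o(1),\qquad \mathbb EX_{m+k}\overline{X_m}=G_k(u)\langle v_m,v_{m+k}\rangle+o(1).$$
By (6), $\mathbb EX_mX_{m'}\to0$ uniformly for $m,m'\ge\sqrt M$. By (b), $\langle v_m,v_{m+k}\rangle\to1$ uniformly outside a set of $o(M)$ indices. Thus all but $o(M)$ of the pairs $(X_m,X_{m+k})$ approach the same proper Gaussian law, and $\mathbb EZ\to\kappa(G_k(u)/G_0(u))$. Here $|G_k|<G_0$ because $g>0$.

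Define $Z^\varepsilon$ by replacing each $\operatorname{ph}X_m$ by $X_m/\max(|X_m|,\varepsilon)$. Then
$$|Z-Z^\varepsilon|\le H^\varepsilon:=\frac2M\sum_m(1-|X_m|/\varepsilon)_+,\qquad \mathbb EH^\varepsilon\le K\varepsilon^2.$$
Both $Z^\varepsilon$ and $H^\varepsilon$ are Lipschitz functions of $(X_m)$ with constant $K/(\varepsilon\sqrt M)$. By Gaussian concentration, they deviate from their means by more than $\varepsilon$ with probability at most $Ke^{-c\varepsilon^4M}$. This bound is summable in $L$. Hence $\limsup|Z-\mathbb EZ|\le K\varepsilon$ almost surely, for every $\varepsilon\in(0,1)$. ∎

Condition (b) can fail at particular scales when the spectrum is irregular. The next lemma shows that suitable scales always exist and can be recognised from the data. Call $L$ *selected* at $\mathbf x$ if
$$|T(\phi_{E_L,2M+1})|\le L^{16}\,|T(\phi_{E_L,2M})|.$$

**Lemma 3.** *Under any $P_{C,g,\mathbf n}$, almost surely infinitely many $L$ are selected, and along them $Z_{L,k}(\mathbf x)\to\kappa(G_k(0)/G_0(0))$ for every $k\ge1$.*

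*Proof.* Put $w_\ell:=\mu_\ell E_L(\lambda_\ell)^2$, which vanishes for $\ell<L$. Define
$$S_j:=\sum_\ell w_\ell\lambda_\ell^j\quad(0\le j\le2L),\qquad \omega_j:=S_{j+1}/S_j.$$
By the Cauchy–Schwarz inequality, $1\le\omega_0\le\omega_1\le\cdots$. For $\ell\ge L$ and $m\le2M+1$,
$$1\ge p_m(\lambda_\ell)/\lambda_\ell^{2m}\ge1-m^3/L^2=1-O(L^{-1/2}).$$
Hence $\sigma_m^2:=\|\phi_{E_L,m}\|_C^2=S_{2m}(1+o(1))$. Also, $v_m$ is uniformly within $o(1)$ of the unit vector $\tilde v_m(\ell):=\lambda_\ell^m\sqrt{w_\ell/S_{2m}}$. Since $\langle\tilde v_m,\tilde v_{m+1}\rangle^2=\omega_{2m}/\omega_{2m+1}$ and $1-t\le-\log t$,
$$\sum_{m=1}^{2M-1}\|\tilde v_{m+1}-\tilde v_m\|^2\le\sum_{m=1}^{2M-1}\log\frac{\omega_{2m+1}}{\omega_{2m}}\le\log\omega_{4M}.$$
Thus Lemma 2 applies, with $u=0$ and $N_L=[L,\infty)$, along the deterministic set $\mathcal L:=\{L:\omega_{4M}\le L^{19}\}$.

Call $L$ a record if $\mu_\ell\le\mu_L$ for all $\ell\ge L$. There are infinitely many records because $\mu_\ell\to0$. For a large record, $S_L\ge w_L\ge\mu_L/2$ and
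$$S_{2L}\le\mu_L\sum_\ell\lambda_\ell^{6L}\min(1,L^2/\lambda_\ell)^{8L}\le3\mu_LL^{12L+2}.$$
Consequently $\omega_{4M+1}\le\omega_L\le(S_{2L}/S_L)^{1/L}\le L^{13}$.

As in Lemma 2, $T(\phi_{E_L,m})/\sigma_m$ is a planar Gaussian vector whose covariance is bounded above and below. By the Borel–Cantelli lemma, for $m\in\{2M,2M+1\}$ its modulus eventually lies in $[L^{-1},L]$. Moreover, for large $L$,
$$\omega_{4M}/2\le\sigma_{2M+1}/\sigma_{2M}\le2\omega_{4M+1}.$$
Therefore every sufficiently large record is selected, and every sufficiently large selected $L$ lies in $\mathcal L$. ∎

*Proof of Theorem 1.* Under a visible alternative, $g$ is non-constant on $[0,\|\mathbf x_i\times\mathbf n\|]$ for some $i$. At this pole, $\psi\mapsto g(\sin\beta\cos(\psi-\varphi_0))$ is non-constant, so $G_k(0)\ne0$ for some $k\ge1$. By Lemma 3, (4) holds almost surely. The single pair $(i,k)$ gives an error-free test on a compact cap.

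Since $\kappa$ is injective, the limits in Lemma 3 determine the function $\boldsymbol\xi\mapsto g(\boldsymbol\xi\cdot\mathbf n)$ on each great circle $\mathbf x_i^\perp$, up to a factor. Any two great circles intersect, so these factors can be matched. By continuity, the function is determined up to one factor on the connected open set $\Omega^*:=\bigcup_{\mathbf x\in\Omega}\mathbf x^\perp$.

Suppose that it also has the form $\tilde g(\boldsymbol\xi\cdot\tilde{\mathbf n})$ with $\tilde{\mathbf n}\ne\pm\mathbf n$. Off one great circle, $\boldsymbol\xi\cdot\mathbf n$ and $\boldsymbol\xi\cdot\tilde{\mathbf n}$ are local coordinates, so the function is locally constant there. By continuity it is constant on $\Omega^*$, which contradicts visibility. Hence $\pm\mathbf n$ is determined, and so is $g/g(0)$ on $[0,s_\Omega]$. ∎

**Finite-sample calibration.** Under $H_0$, $MZ$ is the endpoint of a planar random walk with $M$ independent uniform unit steps. Exact Monte Carlo $p$-values therefore require no knowledge of $C$. They remain exact if independent isotropic Gaussian noise is added.

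To combine the statistics, put $\alpha_{ikL}:=\alpha/(i(i+1)k(k+1)L(L+1))$. Examine the triples whose caps lie in $\Omega$ one by one, and reject as soon as
$$|Z_{L,k}(\mathbf x_i)|\ge2\sqrt{\log(4/\alpha_{ikL})/M}.$$
By (3), this procedure has level at most $\alpha$ for every spectrum. By Lemma 3, under every visible alternative it almost surely rejects after finitely many steps.

### 4.2 Hidden alternatives below the threshold

The main analytic ingredient is the following estimate, proved in Appendix A.

**Lemma 4.** *Let $0<r<\rho<\pi/2$, and let $\nu$ be a finite positive measure on $\mathbb Z+1/2$ of type greater than $r$. There is $c>0$ such that, for all large $m$, every $F\in\mathcal E_r$ that vanishes at $\lambda_j$ for all odd $j\in(0,m)$ satisfies*
$$|F(y)|\le e^{-cm}\|F\|_{L^2(\nu)},\qquad 0\le y\le1+m/\sin\rho.$$

It shows that a local linear statistic receives only an exponentially small share of its variance from harmonics whose great circles miss the cap.

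**Lemma 5.** *Let $r<\rho<\pi/2$ and $r<\tau(C)$, where some $C_\ell$ may vanish. Then, for all $\ell$ and all $\phi\in C_c^\infty(B(\mathbf x,r))$,*
$$\sum_{|m|\ge\ell\sin\rho}C_\ell|\langle\phi,Y_{\ell m}\rangle|^2\le Ke^{-c\ell}\|\phi\|_C^2.$$

*Proof.* It suffices to consider large $\ell$ and, by conjugation, positive $m$. Write the component of order $m$ as $\phi_{E,m}$ with $E\in\mathcal E_r$. Put
$$q(z):=\prod_{0<j<m,\ j\text{ odd}}(z^2-\lambda_j^2),\qquad F:=qE\in\mathcal E_r.$$
For $h\ge m$, the factors $\lambda_h^2-\lambda_j^2$, $0\le j<m$, decrease in $j$ and are at least one. Pairing neighbouring factors gives
$$q(\lambda_h)^2\le p_m(\lambda_h)\le\lambda_h^2q(\lambda_h)^2.\tag{7}$$
Split the norm of $F$ in $L^2(\nu_C)$ at $h=m$. Lemma 4 applies to the terms with $h<m$, and (7) to the others. Thus
$$\|F\|^2\le\nu_C(\mathbb R)e^{-2cm}\|F\|^2+2\|\phi\|_C^2,$$
so $\|F\|\le2\|\phi\|_C$ for large $m$. If $\ell\sin\rho\le m\le\ell$, then (7) and Lemma 4 give
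$$C_\ell|\langle\phi,Y_{\ell m}\rangle|^2\le\mu_\ell\lambda_\ell^2|F(\lambda_\ell)|^2\le K\ell^2e^{-2cm}\|\phi\|_C^2.$$
Summation over $m$ completes the proof. ∎

**Proposition 1.** *Let $\beta$ be the angle between $\mathbf x$ and $\mathbf n$. Suppose that $\beta+r<\gamma\le\pi/2$ and $g=\tilde g$ on $[0,\sin\gamma]$. If $r<\tau(C)$, then $P_{C,g,\mathbf n}$ and $P_{C,\tilde g,\mathbf n}$ are equivalent on $B(\mathbf x,r)$. If $r<\min(\tau_+(C),\tau_-(C))$, they are equivalent on $B(\mathbf x,r)\cup B(-\mathbf x,r)$.*

*Proof.* Choose $\rho\in(r,\gamma-\beta)$. Let $D_\ell$ and $Q_\ell$ be the spectral projections in $\mathcal H_\ell$ onto $\{|J_{\mathbf n}|\ge\ell\sin\gamma\}$ and $\{|J_{\mathbf x}|<\ell\sin\rho\}$, respectively. We first show that
$$\|D_\ell Q_\ell\|\le2e^{-c\ell},\tag{8}$$
using exponential weights in the manner of Combes and Thomas (1973).

Put $a:=\cos\rho$ and $b:=\cos(\rho+\beta)$, so that $\|a\mathbf n-b\mathbf x\|=\sin\beta$. The space $\mathcal H_\ell$ is the $2\ell$-th symmetric power of the spin-$1/2$ representation. In that representation,
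$$\|e^{\varepsilon aJ_{\mathbf n}}e^{-\varepsilon bJ_{\mathbf x}}\|=1+\tfrac\varepsilon2\sin\beta+O(\varepsilon^2).$$
Hence on $\mathcal H_\ell$ this norm is at most $\exp(\ell\varepsilon\sin\beta+K\ell\varepsilon^2)$. It follows that
$$\|\mathbf 1(J_{\mathbf n}\ge\ell\sin\gamma)\,\mathbf 1(J_{\mathbf x}\le\ell\sin\rho)\|\le\exp\big(\ell\varepsilon(\sin\beta+b\sin\rho-a\sin\gamma)+K\ell\varepsilon^2\big).$$
The inner bracket equals $\cos\rho\,(\sin(\rho+\beta)-\sin\gamma)<0$. A small $\varepsilon$, together with the same argument for $-J_{\mathbf n}$ and $-J_{\mathbf x}$, proves (8).

Let $\phi$ be smooth and compactly supported in the window under consideration, and put $f:=C^{1/2}\phi$. Then
$$\|(\Pi_\ell-Q_\ell)f\|\le Ke^{-c\ell}\|f\|.\tag{9}$$
For one cap, this is Lemma 5. For two caps, write $\phi(\mathbf y)=\phi_1(\mathbf y)+\phi_2(-\mathbf y)$ with $\phi_1,\phi_2\in C_c^\infty(B(\mathbf x,r))$. Since $\Pi_\ell\phi=\Pi_\ell(\phi_1+(-1)^\ell\phi_2)$, one applies Lemma 5 separately to the even and odd parts of the spectrum.

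Let $P$ be the projection onto the closure $V$ of these functions $f$. By (8) and (9), $\|D_\ell P\|\le Ke^{-c\ell}$. If $\tilde A$ corresponds to $\tilde g$, then
$$P(A-\tilde A)P=\sum_{\ell\ge1}PD_\ell(A-\tilde A)D_\ell P.$$
The trace norm of this operator is at most $K\sum(2\ell+1)e^{-2c\ell}<\infty$. Index the observations $T(\phi)$, for real $\phi$, by $f=C^{1/2}\phi$. Their covariance forms under the two laws are given by $PAP$ and $P\tilde AP$, which are bounded and bounded below on $V$. The claim follows from (F3). ∎

*Proof of undetectability in Theorem 2.* Let $[0,\sin\gamma]$, $0<\gamma<\pi/2$, be the largest interval starting at zero on which $g$ is constant. Let $\mathbf x$ be the centre of one of the caps. After changing the sign of $\mathbf n$ if necessary, the alternative being hidden means that $\beta+r\le\gamma$. A compact subset of the window lies in the corresponding window of some radius $r'<r$. Apply Proposition 1 with this radius and $\tilde g\equiv g(0)$. ∎

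*Proof of Theorem 3(a).* If $s_\Omega=1$, there is nothing to prove. Otherwise, every compact subset of $\Omega$ lies in $B(\mathbf n,r)\cup B(-\mathbf n,r)$ for some $r<\arcsin s_\Omega$. By (F1), $I(C)<\infty$ implies $\tau_\pm(C)=\pi/2$. Apply Proposition 1 with $\beta=0$ and $\gamma=\arcsin s_\Omega$. ∎

### 4.3 Hidden alternatives above the threshold

**Test for a large cap.** We prove detectability in Theorem 2(a). Keep $\gamma$ as above. Since $r>\tau(C)$, we can choose a pole $\mathbf x\ne\pm\mathbf n$ and $t>\tau(C)$ with $\overline{B(\mathbf x,t)}\subset\Omega$. We may assume that $0<\beta<\gamma$.

For each $m$, the set $\mathcal E_t$ is dense in the space of sequences that are square-summable with weights $\mu_\ell p_m(\lambda_\ell)$, $\ell\ge m$. Indeed, suppose that $\overline b$ is orthogonal to it. Take $t'\in(\tau(C),t)$ and $\eta\in\mathcal E_{t-t'}$, and test against $\eta(\lambda)\cos(s\lambda)$, $|s|\le t'$. The even extension of $bp_m\eta$ lies in $L^2(\nu_C)$ and annihilates a complete system of exponentials, so it vanishes. Since $\eta$ is arbitrary, $b=0$.

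Thus, for $m\le L$, there are functions $\phi_m=\phi_{E,m}$, supported in $\overline{B(\mathbf x,t)}$, with
$$\|\phi_m-Y_{Lm}\|_C\le L^{-1}\|Y_{Lm}\|_C.$$
They satisfy the assumptions of Lemma 2 for any $u\in[0,1)$, with $N_L=\{L\}$.

Choose $u=\sin(\gamma-\beta+\varepsilon)$, where $0<\varepsilon<\min(\beta,\pi/2-\gamma)$. The argument of $g$ in $G_k(u)$ then ranges over
$$[\sin(\gamma-2\beta+\varepsilon),\ \sin(\gamma+\varepsilon)].$$
This interval contains $\sin\gamma$ in its interior, so $g$ is non-constant on it, and $G_k(u)\ne0$ for some $k\ge1$. The statistics (2) have a non-zero limit under the alternative. By (3), they tend to zero under every isotropic law.

For Theorem 2(b), choose a parity whose type is smaller than $r$, and use only degrees $L$ of that parity. The same argument applies to the functions $\frac12(\phi_{E,m}(\mathbf y)\pm\phi_{E,m}(-\mathbf y))$, which contain only multipoles of that parity. This completes the proof of Theorem 2. ∎

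**Test for an unknown quasi-analytic spectrum.** For $f\in L^2(\mathbb S^2)$ put
$$\epsilon_\ell(f):=\sup_{j\ge\ell}\frac{\|\Pi_jf\|}{2j+1},\qquad \mathcal Q:=\Big\{f:\sum_{\ell\ge1}\ell^{-2}\log\epsilon_\ell(f)=-\infty\Big\}.$$
The following lemma is proved in Appendix B.

**Lemma 6.** *Fix a cap $B$. Under any isotropic law, almost surely every $f\in\mathcal Q$ that agrees with $T$ on $B$ equals $T$ on the whole sphere.*

*Proof of Theorem 3(b).* Fix a cap with $\overline B\subset\Omega$, and let $\mathcal A$ be the rejection region (4) for the window $\mathbb S^2$. Reject if $T|_B$ has an extension in $\mathcal Q\cap\mathcal A$. This region is a continuous image of a Borel set, so it is universally measurable. Under $H_0$, almost surely $T\notin\mathcal A$, and Lemma 6 shows that the test does not reject.

Now consider an alternative with an eventually non-increasing spectrum and $I(C)=\infty$. It is visible on $\mathbb S^2$, so $T\in\mathcal A$ almost surely. Chi-squared tail bounds give, almost surely,
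$$\|\Pi_\ell T\|\le(2\ell+1)\sqrt{C_\ell}\quad\text{for all large }\ell.\tag{10}$$
Hence $\epsilon_\ell(T)\le\sqrt{C_\ell}$ eventually, so $T\in\mathcal Q$ and the test rejects.

The union of this rejection region with (4) is the required single test. The remaining alternatives are hidden and have $I(C)<\infty$, so they are undetectable by part (a). ∎

## 5 Examples

First, consider an idealised Galactic cut $\Omega=\{|\mathbf x\cdot\mathbf n|>0.2\}$, which removes 20% of the sky. Here $s_\Omega=\sqrt{0.96}<0.98$. Let $C_\ell\asymp\ell^{-a}$, $a>2$, as for Matérn-type fields. By Theorem 3(a), every modulation that is constant on $[0,0.98]$ is undetectable, however large it is on $(0.98,1]$.

Inpainting from a compact part of $\Omega$ is a randomised function of the data, so it preserves equivalence. Therefore, any sequence of tests on the inpainted map whose sizes tend to zero has power tending to zero against this alternative. In contrast, the modulation $g(u)=0.1+u^2$ simulated by Khan and Olenko (2026) is visible in every window. Its axis can be recovered from an arbitrarily small patch.

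Second, let $C_\ell=\exp(-\ell/\log^a(\ell+2))$, $a>0$. None of these fields is analytic. By Theorem 3, hidden alternatives are detectable in every window when $a\le1$, and in no window when $a>1$.

Third, let $C_\ell=(1+\ell)^{-3}$ when $3$ divides $\ell$, and $C_\ell=e^{-\ell}$ otherwise. In (F1), an admissible subsequence contains only a zero-density set of the exponentially small atoms. Hence $\tau=\pi/3$ and $\tau_\pm=\pi/6$. A hidden alternative is detectable in one cap exactly when its radius exceeds $60^\circ$, and in two antipodal caps exactly when their radius exceeds $30^\circ$.

## 6 Conclusion

Anisotropy on great circles that meet the window can always be detected and identified from one realisation, without knowledge of the spectrum or the axis. For the other alternatives, exact criteria were obtained for caps and band masks with arbitrary spectra, and for arbitrary windows with non-increasing spectra. For regular spectra of polynomial decay, Theorems 1 and 3(a) show that the visible part of the modulation is all that can be learned about it.

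Several questions remain open. Hidden alternatives are not fully classified when both the window and the spectrum are irregular. Definition 3 uses compact subsets of the window, so the equality cases with data up to the boundary are not decided. The tests assume Gaussianity and continuous observation. They were designed for validity over all spectra, and their power at the resolution of existing CMB maps has not been studied here.

## Appendix A: Proof of Lemma 4

Assume that $\|F\|_{L^2(\nu)}\le1$. All estimates below are uniform in $F$ and $y$.

**A majorant on the real line.** We use a classical division argument (see Koosis 1988). Choose $b\in L^2(\nu)$ of norm one with $\int b(\lambda)e^{is\lambda}d\nu=0$ for $|s|\le r$. Put
$$W(z):=\frac1\pi\int\frac{\cos\pi z}{\lambda-z}\,b(\lambda)\,d\nu(\lambda).$$
For $\lambda\in\mathbb Z+1/2$, we have $|\cos(\pi z)/(\lambda-z)|\le\pi e^{\pi|\operatorname{Im}z|}$. Hence $W$ is entire, and $e^{i\pi z}W(z)$ is bounded in the upper half-plane. Also $|W(\lambda)|=|b(\lambda)|\,\nu\{\lambda\}$, so $W\not\equiv0$. Therefore $U:=\log^+(1/|W|)$ satisfies
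$$\int_{\mathbb R}\frac{U(y)}{1+y^2}\,dy<\infty.\tag{11}$$
The identity
$$\frac{e^{it\lambda}-e^{ity}}{\lambda-y}=i\int_0^te^{is\lambda}e^{i(t-s)y}\,ds$$
shows that $b\,d\nu$ annihilates $(F(\lambda)-F(y))/(\lambda-y)$. Thus
$$F(y)W(y)=\frac1\pi\int\frac{\cos\pi y}{\lambda-y}F(\lambda)b(\lambda)\,d\nu(\lambda).$$
The right-hand side has modulus at most one, so $\log|F|\le U$ on $\mathbb R$.

**Choice of a half-plane.** Fix $r<\rho_1<\rho_2<\rho$, and put $R_-:=m/\sin\rho_2$ and $R_+:=m/\sin\rho_1$. Define
$$\Gamma(R):=\int_R^\infty\frac{U(t)\,dt}{t\sqrt{t^2-R^2}}.$$
By Fubini's theorem and (11),
$$\int_{R_-}^{R_+}\Gamma(R)\,dR\le\frac\pi2R_+\int_{R_-}^\infty\frac{U(t)}{t^2}\,dt=o(m).$$
So there is $R=m/\sin\rho'$, with $\rho'\in[\rho_1,\rho_2]$, for which $\Gamma(R)=o(1)$.

Since $F$ is even, $\Phi(a):=F(\sqrt{R^2-a^2})$ is entire. The function $e^{-ra}\Phi(a)$ is bounded for $\operatorname{Re}a\ge0$, and it vanishes at $\sqrt{R^2-\lambda_j^2}$ for odd $j\in(0,m)$. For the values of $y$ in the lemma and large $m$, we have $a:=\sqrt{R^2-y^2}\in[c_1R,R]$ with a fixed $c_1>0$. The Poisson–Jensen inequality gives
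$$\log|F(y)|\le ra-\sum_{0<j<m,\ j\text{ odd}}h\Big(\frac aR,\frac{\lambda_j}R\Big)+\frac{2a}\pi\int_0^\infty\frac{U(\sqrt{R^2+t^2})}{a^2+t^2}\,dt,\tag{12}$$
where
$$h(v,t):=\log\left|\frac{v+\sqrt{1-t^2}}{v-\sqrt{1-t^2}}\right|.$$
Because $a^2+t^2\ge(a/R)^2(R^2+t^2)$, the last term in (12) is at most $2R^2\Gamma(R)/(\pi a)=o(m)$.

**Contribution of the zeros.** We have $0\le h(v,t)\le\log4-2\log|t-\sqrt{1-v^2}|$, so the functions $h(v,\cdot)$ are uniformly integrable. Each truncation $\min(h,N)$ is uniformly continuous on $[c_1,1]\times[0,\sin\rho_2]$. The points $\lambda_j/R$ have spacing $2/R$ and fill $[0,\sin\rho']$. Hence the sum in (12) is at least
$$\frac R2\int_0^{\sin\rho'}h(v,t)\,dt-o(m),\qquad v:=a/R.$$
Next,
$$\frac12\int_0^{\sin\rho'}h(v,t)\,dt-\rho'v=\int_0^{\rho'}\left(\frac{\cos\theta}2\log\left|\frac{v+\cos\theta}{v-\cos\theta}\right|-v\right)d\theta.\tag{13}$$
The integrand is positive where $\cos\theta>v$. Where $\cos\theta<v$, it decreases in $\theta$. So it changes sign once on $(0,\pi/2)$, from positive to negative. Its integral over $(0,\pi/2)$ is zero, by the identity
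$$\int_0^\pi\cos\theta\,\log|v-\cos\theta|\,d\theta=-\pi v,$$
which follows from $\log|\cos\psi-\cos\theta|=-\log2-2\sum_{k\ge1}k^{-1}\cos k\psi\cos k\theta$. Therefore (13) is non-negative.

Substitution into (12) yields
$$\log|F(y)|\le-(\rho'-r)a+o(m)\le-c_1(\rho_1-r)m+o(m).\qquad∎$$

## Appendix B: Proof of Lemma 6

Choose $\delta>0$ with $B(\mathbf x,3\delta)\subset B$. For $\ell\ge2$ put
$$H_\ell(z):=\operatorname{sinc}^{2\ell}\big(\delta(z-\lambda_\ell)/\ell\big)+\operatorname{sinc}^{2\ell}\big(\delta(z+\lambda_\ell)/\ell\big),\qquad \chi_\ell:=\phi_{H_\ell,0}.$$
By Lemma 1, $\chi_\ell$ is supported in $B$. Directly from the definition,
$$H_\ell(\lambda_\ell)\ge1,\qquad H_\ell(\lambda_j)\le2e^{-c\ell}\ \ (j\le\ell/2),\qquad \sum_j\lambda_j^2H_\ell(\lambda_j)\le K\ell^3.$$
The variable $T(\chi_\ell)$ is real Gaussian with variance at least $C_\ell$. Almost surely, therefore, both (10) and $\sqrt{C_\ell}\le\ell^2|T(\chi_\ell)|$ hold for all large $\ell$. Fix such a realisation.

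Let $f\in\mathcal Q$ agree with $T$ on $B$, and put $\vartheta_\ell:=e^{-c\ell}+\epsilon_{\lfloor\ell/2\rfloor}(f)$. From now on, constants may depend on $f$ and on the realisation. We have
$$|T(\chi_\ell)|=|\langle f,\chi_\ell\rangle|\le\sum_j(2j+1)^{3/2}H_\ell(\lambda_j)\epsilon_j(f)\le K\ell^3\vartheta_\ell.$$
Hence $h:=T-f$ satisfies $\|\Pi_\ell h\|\le K\ell^6\vartheta_\ell$ for $\ell\ge1$.

The sequence $\vartheta_\ell$ decreases, and $\sum\ell^{-2}\log\vartheta_\ell=-\infty$. Indeed, if $\epsilon_{\lfloor\ell/2\rfloor}(f)\ge e^{-c\ell}$ eventually, this follows from $f\in\mathcal Q$. Otherwise $\vartheta_\ell\le2e^{-c\ell}$ infinitely often, and each corresponding block $[\ell,2\ell]$ with large $\ell$ contributes at most a fixed negative amount.

It remains to apply a spherical form of Levinson's theorem (cf. Bhowmik 2019). For $\mathbf y\in B(\mathbf x,\delta)$ and $\eta\in\mathcal E_\delta$, define
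$$\nu:=\sum_\ell\eta(\lambda_\ell)\,(\Pi_\ell h)(\mathbf y)\,(\delta_{\lambda_\ell}+\delta_{-\lambda_\ell}).$$
Its Fourier transform at $s$ is $2(\cos(s\Lambda)\eta(\Lambda)h)(\mathbf y)$. This vanishes for $|s|<\delta$, by finite propagation speed. The rapid decay of $\eta$ gives $|\nu|((t,\infty))\le K\vartheta_{\lfloor t\rfloor}$ for $t\ge1$. By (F2), $\nu=0$. Since $\eta$ is arbitrary, each $\Pi_\ell h$ vanishes on a cap, and hence identically. Thus $f=T$. ∎

## References

Anderes E (2010) On the consistent separation of scale and variance for Gaussian random fields. Ann Statist 38:870–893

Arafat A, Porcu E, Bevilacqua M, Mateu J (2018) Equivalence and orthogonality of Gaussian measures on spheres. J Multivariate Anal 167:306–318

Azaïs J-M, Dalmao F, De Castro Y (2025) Gaussian random field's anisotropy using excursion sets. arXiv:2512.11085

Bardos C, Lebeau G, Rauch J (1992) Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary. SIAM J Control Optim 30:1024–1065

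Baumhakel J, Hörmann S, Neumann M (2026) Testing isotropy of random fields with values in abstract spaces. arXiv:2611.14011

Bhowmik M (2019) A local Levinson theorem for compact symmetric spaces. arXiv:1902.03583

Bogachev VI (1998) Gaussian Measures. American Mathematical Society

Cheeger J, Gromov M, Taylor M (1982) Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. J Differential Geom 17:15–53

Coles P, Dineen P, Earl J, Wright D (2004) Phase correlations in cosmic microwave background temperature maps. arXiv:astro-ph/0310252

Combes JM, Thomas L (1973) Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. Comm Math Phys 34:251–270

DLMF: NIST Digital Library of Mathematical Functions, Chapter 14

Durastanti C, Khan S, Olenko A (2026) Exploring the structure of anisotropic random fields on the sphere. arXiv:2609.32538

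Dym H, McKean HP (1976) Gaussian Processes, Function Theory, and the Inverse Spectral Problem. Academic Press

Hanson D, Lewis A (2009) Estimators for CMB statistical anisotropy. Phys Rev D 80:063004

Khan S, Olenko A (2026) Testing diagonal anisotropy based on single realisation of spherical random field. arXiv:2609.36786

Koosis P (1988) The Logarithmic Integral I. Cambridge University Press

Land K, Magueijo J (2005) Examination of evidence for a preferred axis in the cosmic radiation anisotropy. Phys Rev Lett 95:071301

Marcos-Caballero A, Martínez-González E, Vielva P (2017) Local properties of the large-scale peaks of the CMB temperature. arXiv:1701.08552

Marinucci D, Peccati G (2011) Random Fields on the Sphere. Cambridge University Press

Ólafsson G, Schlichtkrull H (2008) A local Paley–Wiener theorem for compact symmetric spaces. Adv Math 218:202–215

Poltoratski A (2013) A problem on completeness of exponentials. Ann of Math 178:983–1016 (theorem numbers as in arXiv:1006.1840)

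Sahoo I, Guinness J, Reich BJ (2019) A test for isotropy on a sphere using spherical harmonic functions. Statist Sinica 29:1253–1276

Stannard A, Coles P (2005) Random-walk statistics and the spherical harmonic representation of CMB maps. arXiv:astro-ph/0410633

Stein ML (1999) Interpolation of Spatial Data. Springer

Varshalovich DA, Moskalev AN, Khersonskii VK (1988) Quantum Theory of Angular Momentum. World Scientific
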